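# Round-Robin Flow Scheduling Can Take Exponential Time to Improve on Its First Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the virtual game of Yang, Liu and Zhao, $K$ users enter an empty network and then reroute in a fixed cyclic order, each paying its marginal cost. One pass through the users is a *circle*. The game is evaluated by its price of anarchy, and we show that it may need exponential time to approach that guarantee. For polynomial edge costs with nonnegative coefficients and degree at most $d\ge2$, let $\rho_d$ be the worst-case approximation ratio of the first circle. For example, $\rho_2=17/3$, while the price of anarchy is 3. For fixed $d$ and $\varepsilon>0$, we construct directed acyclic networks with $O(K)$ edges, and an order of the users, for which the ratio stays above $\rho_d-\varepsilon$ during $2^{\Omega(K)}$ circles of unique best responses. The constant is exact: from any routing and in any fixed order, $O_d(\log\log K+1/\varepsilon)$ circles reach ratio $\rho_d+\varepsilon$. The lower bound extends to other prices. It holds with $2+\sqrt5$ in place of $\rho_d$ for untolled linear latencies, and with $d^d$ whenever an edge of cost $\alpha x^d$ charges $\alpha g(x)$ for a fixed positive, strictly increasing $g$.

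***Keywords: Flow Scheduling, Best-Response Dynamics, Price of Anarchy, Lower Bound***

## I. INTRODUCTION

We study how well unit flows can be routed by letting their owners take turns. In the scheme of Yang, Liu and Zhao [1], each user in turn withdraws its flow and puts it back on the path that adds least to the total cost. They prove that the scheme reaches a Nash equilibrium, and they bound the price of anarchy for polynomial costs.

These two results leave open how good the routing is before equilibrium. The question matters because circles are scarce: the learning algorithm of [1] plays only $O(\log T)$ of them in $T$ time slots. One might hope that the cost soon comes close to the price of anarchy bound, even if small adjustments continue for a long time.

We show that this fails, and we find the exact ratio at which progress can stall. It is the ratio $\rho_d$ that the first circle already guarantees. As the target passes from just above $\rho_d$ to just below it, the worst-case number of circles jumps from $O(\log\log K)$ to $2^{\Omega(K)}$.

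### A. Background of Best-Response Scheduling

The two ends of the process are well understood. At equilibrium, Paccagnan, Chandan, Ferguson and Marden [2] compute the exact price of anarchy of marginal cost pricing. The first circle is the online greedy algorithm. Its ratio is $17/3$ for quadratic costs [3], [4], and Bilò and Vinci [5] treat general polynomials. For untolled linear latencies, the first circle has ratio $2+\sqrt5$ [6], [7], while the price of anarchy is $5/2$.

Between the two ends, the known results for a cyclic order leave the constant open. Fanelli, Flammini and Moscardelli [8] prove for untolled linear latencies that $\Theta(\log\log K)$ circles are necessary and sufficient to reach some constant ratio from an arbitrary start. Fast convergence to nearly the price of anarchy is known for other rules, which select a user of largest gain or forbid small improvements [10], [11].

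### B. Slow Convergence under a Fair Order

Reaching an exact equilibrium can take exponential time [12], but this alone says nothing about the cost along the way. The closest work is by Fanelli, Moscardelli and Skopalik [9], following Awerbuch et al. [10]. They construct exponentially long best-response sequences of high cost, using schedules in which some users move far more often than others. In our construction every user has exactly one turn per circle, and the network starts empty.

For submodular welfare maximization, Konda et al. [13] found that a fixed number of further rounds need not improve the best one-round guarantee. We know of no earlier result showing that round-robin play in a congestion game stays above the price of anarchy for superpolynomially many circles.

We borrow three ideas. Describing a worst case by weighted pairs of loads is standard [2], [5], [11]. Using a counter to power an otherwise convergent system appears in the theory of Hopfield networks [14]. Our conversion of games into networks uses voltage graphs [15].

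## II. SYSTEM MODEL

### A. Cost Modeling

There are $K$ users in a directed graph, each sending one unit along a path from its source to its destination. A flow distribution $F$ puts load $f_e$ on edge $e$ and has cost
$$C(F)=\sum_e c_e(f_e).$$
Each $c_e$ is a known polynomial of degree at most $d\ge2$, with nonnegative coefficients and $c_e(0)=0$. We write $C^*>0$ for the optimal cost.

### B. Incentive

A user who raises the load of $e$ to $x$ pays $g_e(x)$ on that edge. The *marginal price* used in [1] is
$$g_e(x)=c_e(x)-c_e(x-1).$$

Our lower bound covers more prices and needs only monomial costs.

**Definition 1:** A *price function* is a sequence $0<g(1)<g(2)<\cdots$. Under $g$, an edge of *weight* $\alpha_e$ has cost $\alpha_ex^d$ and price $\alpha_eg(x)$. We put $\Phi(a)=g(1)+\cdots+g(a)$.

Marginal pricing is the case $g(x)=x^d-(x-1)^d$, and untolled routing is the case $g(x)=x^{d-1}$. When a user switches paths, its price changes by the same amount as Rosenthal's potential $\sum_e\alpha_e\Phi(f_e)$ [16].

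### C. Virtual Game

The users have a fixed order. In each circle $t=0,1,2,\dots$, every user in turn withdraws its flow, if it has one, and takes a path of least price. Let $F_t$ be the distribution at the end of circle $t$. With the *empty start* of [1], circle 0 inserts the users.

## III. UPPER BOUND

### A. The Threshold

**Definition 2:** Let $b=\lfloor 1/(2^{1/d}-1)\rfloor$ and
$$\rho_d=\frac{(b+1)^{2d}-b^d(b+2)^d}{3(b+1)^d-2b^d-(b+2)^d}.$$

The table compares this number with the price of anarchy of marginal pricing, taken from [2, Table 1]. The latency degree in that table is our $d-1$.

| $d$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Price of anarchy | 3 | 13 | 57.36 | 391 |
| $\rho_d$ | 5.67 | 55.46 | 755.2 | 13170.5 |

### B. Fast Convergence to the Threshold

**Theorem 1:** Under marginal pricing, the following hold for every fixed order and every way of breaking ties.

1. From the empty start, $C(F_t)\le\rho_dC^*$ for all $t\ge0$.
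2. There is a constant $A_d$ such that, from any initial distribution and for $0<\varepsilon\le1$,
$$C(F_t)\le(\rho_d+\varepsilon)C^*\quad\text{whenever}\quad t\ge A_d\bigl(\ln\ln(K+2)+1/\varepsilon\bigr).$$

Part 1 is the known greedy bound [3], [5], included for completeness. Part 2 reaches the same constant from any start. Both rest on one inequality.

**Lemma 1:** There are $\lambda>0$ and $0<\mu<1$ with $\lambda/(1-\mu)=\rho_d$ such that the marginal prices satisfy
$$o\,g_e(a+1)\le\lambda c_e(o)+\mu c_e(a)\qquad\text{for all integers }a\ge0,\ o\ge1.\tag{1}$$

The idea of part 2 is that the load a user sees was paid for since that user's previous turn. These periods are disjoint, so the payments telescope. The proofs are in Appendices A and B.

## IV. LOWER BOUND

### A. General Price Function: Existence

**Definition 3:** Consider a finite family of triples $(a,o,w)$, with integers $a,o\ge0$ and real $w>0$. It is *admissible* for $g$ if
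$$\sum w\,\Phi(a)<\sum w\,o\,g(a+1).$$
Its *ratio* is $\sum wa^d/\sum wo^d$. Let $\rho(g)$ be the supremum of the ratios of admissible families.

**Theorem 2:** Fix $d\ge2$, a price function $g$ and $0<r<\rho(g)$. There is $\delta>0$ such that, for every large $K$, there is a directed acyclic network with $K$ ordered users and $O(K)$ edges of positive weight with the following property. From the empty start, in every circle $t\le2^{\delta K}$, all best responses are unique and $C(F_t)>rC^*$. The constants depend only on $d$, $g$ and $r$.

The idea is as follows. At an equilibrium, each of the $a$ users of an edge pays $g(a)$. Suppose instead that these users leave just before $a$ others arrive. Both groups then see only the prices $g(1),\dots,g(a)$, as they would in an empty network, while users who look at other times find the edge full. We arrange such a handover on almost every edge in every circle.

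We build the example as a *congestion game*, in which a strategy is an arbitrary set of weighted resources, with costs and prices as in Definition 1. For an integer $P$, define
$$\ell_t=\begin{cases}t,&t<P,\\ P+(t\bmod P),&t\ge P.\end{cases}$$
The first lemma gives a game that stays expensive forever if ties are broken suitably.

**Lemma 2:** For $0<r<\rho(g)$, there are an even $P\ge8$ and a congestion game with users $1,\dots,n$, each having strategies labelled $0,\dots,2P-1$ and at most one other strategy, with these properties.

1. If, from the empty start, all users take label $\ell_t$ in circle $t$, then every choice is a best response. User 1 has no other best response, except $\ell_{t-1}$ when $t\ge1$.
2. Strategies $\ell_{t-1}$ and $\ell_t$ of any user are disjoint.
3. The cost at the end of each circle exceeds $r$ times the optimum.

We break the ties with a clock of negligible weight. The clock must advance in every circle without pausing for a carry, because the expensive states need not be equilibria.

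**Lemma 3:** For $P\ge8$ and $k\ge1$, there is a congestion game with $k+2$ users in which, from the empty start, all best responses in circles $0,\dots,2^k$ are unique. In each such circle $t$, the last user takes strategy $t\bmod P$. The strategies of each user are pairwise disjoint. The game has degree $O(P)$.

Here a game has *degree* at most $\Delta$ if each user has at most $\Delta$ strategies, each strategy has at most $\Delta$ resources, and each resource lies in at most $\Delta$ strategies.

Finally, we need a network. Expensive edges that keep users on their intended paths would spoil the ratio. We instead take copies of the game and connect them so that no unintended path exists.

**Lemma 4:** For every $\Delta$ there is $N$ with the following property. Consider a congestion game of degree at most $\Delta$ with $m$ users, run from the empty start for finitely many circles. Suppose all best responses are unique, and every switch is between disjoint strategies. Then there is a directed acyclic network with $Nm$ ordered users and $O_\Delta(m)$ edges of nonnegative weight such that:

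1. all best responses in these circles are unique;
2. the cost after each of these circles is $N$ times that of the game;
3. the optimum is at most $N$ times that of the game.

The lemmas are proved in Appendices C–E and combined in Appendix F.

### B. Particular Price Functions: Concrete Values

**Theorem 3:**

1. For marginal pricing, $\rho(g)=\rho_d$.
2. For untolled linear latencies, that is, $d=2$ and $g(x)=x$, we have $\rho(g)\ge2+\sqrt5$.
3. For every price function, $\rho(g)\ge d^d$.

The proof is in Appendix G. Part 1 shows that Theorems 1 and 2 meet at the same constant. Part 3 limits what a redesign of the prices can achieve. For quadratic costs, local tolls can lower the price of anarchy to about 2.012 [2]. Yet no price function guarantees a ratio below 4, for every order, in subexponentially many circles.

## V. CONCLUSIONS

For polynomial costs with nonnegative coefficients, the exact worst-case guarantee of the virtual game over any subexponential number of circles is that of its first circle. A better analysis of equilibria therefore cannot improve this guarantee. Changes to the update rule, such as those studied in [10], [11], are not covered by the lower bound.

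Our networks are directed, have many source–destination pairs and use exponentially spread weights. The order of the users is part of the construction. We leave open the threshold for a random order chosen once, and whether $2+\sqrt5$ is the exact threshold without tolls.

## APPENDIX A: PROOF OF LEMMA 1

The function
$$\chi(y)=(y^{1/d}+1)^d-y=\sum_{l<d}\binom dl y^{l/d}$$
is concave. Let $\lambda+\mu y$ be the line that meets it at $y=b^d$ and $y=(b+1)^d$. Outside the open interval between these points, the line is at least $\chi$. Concavity also gives
$$\mu\ge\chi'((b+1)^d)=\Bigl(1+\frac1{b+1}\Bigr)^{d-1}-1,\qquad \lambda\ge\chi(b^d)-b^d\chi'(b^d)=(b+1)^{d-1}.$$

By the definition of $b$, we have $(b+1)^d>2b^d$ and $(b+2)^d<2(b+1)^d$. So the line crosses the diagonal between $b^d$ and $(b+1)^d$, and $\mu<1$. Linear interpolation shows that the crossing point $\lambda/(1-\mu)$ equals $\rho_d$.

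It suffices to prove (1) for monomials of degree $j$, where $1\le j\le d$. Put $x=a/o$ and divide by $o^j$. We must show that the mean $M$ of $ju^{j-1}$ over $u\in[x,x+1/o]$ is at most $\lambda+\mu x^j$. In all cases $M\le(x+1)^j-x^j$.

Suppose $j<d$. If $x\ge b+1$, the bound on $\mu$ gives $M\le\mu x^j$. Otherwise
$$M\le(b+2)^{d-1}-(b+1)^{d-1}\le(b+1)^{d-1}\le\lambda.$$

Suppose $j=d$. If $x\notin(b,b+1)$, then $M\le\chi(x^d)\le\lambda+\mu x^d$. Otherwise $o\ge2$. Put $m=x-1/4$, and let $X$ be the random rounding of $m$ to its two nearest integers with $\mathbb EX=m$. The intervals $[x,x+1/2]$ and $[m,m+1]$ have the same midpoint, so convexity gives
$$M\le(m+1)^d-m^d\le\mathbb E[(X+1)^d-X^d]\le\lambda+\mu\,\mathbb EX^d.$$
Since $(1+1/d)^d\ge2$, we have $b\ge d$ and hence $m\ge7d/8$. Hoeffding's lemma, $\mathbb Ee^{s(X-m)}\le e^{s^2/8}$, now gives
$$\mathbb EX^d\le m^d\,\mathbb Ee^{d(X-m)/m}\le m^de^{d/(7m)}\le(m+1/4)^d=x^d.\qquad\square$$

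## APPENDIX B: PROOF OF THEOREM 1

Record the price a user pays on each edge at each turn, even when it keeps its path. Let $Y_t$ be the total paid in circle $t$.

Suppose that $a$ users are on $e$ at some moment and that each has had a turn. Order them by their latest turns. The $l$th found the previous $l-1$ on $e$, so it paid at least $g_e(l)$. Hence *their latest payments on $e$ total at least $c_e(a)$*. In particular, $C(F_t)\le Y_t$.

Fix optimal paths $p_i^*$, with loads $o_e$, and define
$$Z_t=\sum_i\sum_{e\in p_i^*}\frac1{o_e}\bigl(\text{payments on $e$ in circle $t$ by users after }i\bigr).$$
Then $0\le Z_t\le Y_t$. The same sum over users before $i$ is at most $Y_t-Z_t$.

In circle $t\ge1$, let $a_{ie}$ be the load of the other users on $e$ at the turn of $i$. By (1), user $i$ pays at most
$$\sum_{e\in p_i^*}g_e(a_{ie}+1)\le\sum_{e\in p_i^*}\frac{\lambda c_e(o_e)+\mu c_e(a_{ie})}{o_e}.$$
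The users before $i$ last paid in circle $t$, and those after $i$ last paid in circle $t-1$. Summing over $i$ therefore gives $Y_t\le\lambda C^*+\mu(Y_t-Z_t+Z_{t-1})$, or
$$(1-\mu)Y_t+\mu Z_t\le\lambda C^*+\mu Z_{t-1}.\tag{2}$$

From the empty start, (2) also holds for $t=0$, with $Z_{-1}=0$. Thus $C(F_0)\le\rho_dC^*$. Later turns never increase the cost, which proves part 1.

For part 2, note that (2) holds for every pair $(\lambda,\mu)$ satisfying (1). One such pair is $(\beta\mu^{1-d},\mu)$, for any $0<\mu\le1$ and $\beta=d(d2^{d+1})^{d-1}$. Indeed,
$$o\bigl((a+1)^j-a^j\bigr)\le d\,o\,(a+1)^{j-1}.$$
The right side is at most $\mu a^j$ if $a\ge d2^do/\mu$, and at most $\beta\mu^{1-d}o^j$ otherwise.

Let $z_t=\max(1,Z_t/C^*)$. Taking $\mu=z_{t-1}^{-1/d}$ in (2) and using $Z_t\le Y_t$ gives
$$z_t\le(\beta+1)z_{t-1}^{1-1/d}.$$
Also $z_0\le dK^{d-1}$, because $g_e(K)\le dK^{d-1}c_e(1)$ and $o_ec_e(1)\le c_e(o_e)$. Hence $z_{t_0}=O_d(1)$ for some $t_0=O_d(1+\ln\ln(K+2))$.

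Now use the pair of Lemma 1, and sum (2) over the next $T$ circles. Since the cost never increases,
$$T\,C(F_{t_0+T})\le\sum_{t=t_0+1}^{t_0+T}Y_t\le T\rho_dC^*+\frac{\mu}{1-\mu}Z_{t_0}.$$
So $T=O_d(1/\varepsilon)$ suffices. $\square$

## APPENDIX C: PROOF OF LEMMA 2

**Two tools.** Given two users, we can add any nonnegative *table* $\psi(s,s')$ to their prices. For each pair of strategies $s,s'$, add a resource of weight $\psi(s,s')/(g(2)-g(1))$ that lies only in those two strategies. Then add private resources so that all strategies of the same user gain equal total weight. Up to a constant, each user's price increases by $\psi(s,s')$ if the other user is present, and by zero otherwise.

We can also *prescribe the first choice* $s_0$ of a user who is not last. Give its other strategies a large private price $M$. Add a table with the next user that charges $M$ exactly when $s_0$ is played. Once the next user is present, these additions sum to a constant and affect no choice.

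**Parameters.** Take an admissible family of ratio greater than $r$. Put
$$U=\sum w\Phi(a),\qquad Q=\sum w\,o\,g(a+1),\qquad \kappa=\frac{U}{g(2)-g(1)}.$$
Since $0<U<Q$, we can choose an even $P\ge8$ with
$$(P-1)Q>\pi:=PU+2\kappa g(1),\qquad (P-1)\sum wa^d>rP\sum wo^d.\tag{3}$$

Let the integer $D$ bound all $a$ and $o$ in the family, let $R=2PD$, and take $n>2R$. Below, $O(1)$ means bounded independently of $n$. Users $R+1,\dots,n-R$ are *inner* and have an extra strategy called opt. The other $2R$ users are *boundary* users. Labels below $P$ are *early*, and the others are *late*. The *script* is the run described in part 1 of the lemma.

A *window* is a set of $R$ consecutive users. Cut each of the $n-R+1$ windows into $2P$ consecutive blocks of $D$ users, numbered $1-P,\dots,P$. Define
$$h(u)=\begin{cases}u,&u<P,\\ u\bmod P,&u\ge P,\ P\nmid u,\\ \text{undefined},&u\ge P,\ P\mid u.\end{cases}$$
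This function has period $P$ on $u\ge1$. Hence $h(\ell_t-q)=h(t-q)$ for $0\le q<P$.

**Resources.** There are three kinds.

- *Main resources.* For each window, each triple $(a,o,w)$ and each $q\in\{0,\dots,P-1\}$, create a resource of weight $w$. For each label $s$ with $h(s-q)$ defined, it lies in strategy $s$ of the first $a$ users of block $h(s-q)$. It also lies in strategy opt of the inner users among the first $o$ users of block $P$.
- *Fillers.* Each late strategy of users $1,\dots,n-R+1$ has a private resource of price $U$.
- *Guards.* For each $i<n$ and $x,y\in\{0,1\}$, create a resource of weight $\kappa$. It lies in the early strategies of parity $x$ of user $i$, and in the late strategies of parity $y$ of user $i+1$.

Consecutive labels in the script use different blocks and have opposite parity. So part 2 holds, and the tables added below preserve it.

**Inner users.** Fix an inner user $i$, a label $s$, and an index $q$ for which $j=h(s-q)$ is defined. For each triple and each $p=1,\dots,a$, there is exactly one window in which $i$ is the $p$th user of block $j$. The corresponding main resources form the *$q$-part* of strategy $s$. An early strategy has $P$ parts. A late strategy has $P-1$ parts and a filler. Each also has two guards.

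At the turn of $i$ in circle $t$, earlier users have label $\ell_t$. Later users have label $\ell_{t-1}$, or are absent if $t=0$. Call $h(t-q)$ the *new* block and $h(t-1-q)$ the *old* block, with no old block when $t=0$. The loads due to the other users are as follows.

| Position of block $j$ | Load seen by its $p$th user | Price of the $q$-part |
|---|---|---|
| the new block | $p-1$ | $U$ |
| the old block | $a-p$ | $U$ |
| after the new block or before the old block | $a$ | $\sum w\,a\,g(a+1)\ge U$ |

For $t=0$, the new block is $-q\le j$, so the table applies. For $t\ge1$, the pair (old, new) has one of the forms
$$(u,u+1),\qquad(P-1,\text{undefined}),\qquad(\text{undefined},1).$$
The table covers every case except the last form with $j\le0$.

This exception occurs for at most one $q$. It requires that $s$ is early and $\ell_{t-1}$ is late. User $i+1$ then occupies one guard of $s$, which raises the price of that guard by $\kappa(g(2)-g(1))=U$. This makes up for the exceptional part.

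Thus every labelled strategy has price at least $\pi$. Strategy $\ell_t$ has price exactly $\pi$, as does $\ell_{t-1}$ when $t\ge1$. Indeed, their parts fall in the first and second rows respectively, and no other user occupies their guards.

Strategy opt has price at least $(P-1)Q>\pi$. This is because the new block is defined for at least $P-1$ values of $q$ and precedes block $P$. So inner users best-respond, and after circle 0 their turns leave the potential unchanged.

**Boundary users.** The potential has the same value $\Psi$ at the end of every circle. Main resources and fillers contribute $(n-R+1)PU$, and guards contribute $2(n-1)\kappa g(1)$.

List the boundary users as $1=v_1<\dots<v_{2R}=n$. For $t\ge1$, let $\Psi_{l,t}$ be the potential just after the turn of $v_l$ in circle $t$. It depends only on $l$ and $(\ell_t,\ell_{t-1})$. Only boundary turns change the potential, and all prices are $O(1)$, so $\Psi_{l,t}-\Psi=O(1)$.

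Between $v_l$ and $v_{l+1}$, add the table
$$\psi_l(s,s)=B,\qquad\psi_l(\ell_t,\ell_{t-1})=B+\Psi-\Psi_{l,t}\quad(t\ge1),$$
with all other entries equal to $H$. Choose $B=O(1)$ so that the entries are nonnegative. Then choose $H=O(1)$ so large that a choice meeting an entry $H$ is strictly worse than one that avoids such entries. With these tables, the potential is constant over all scripted states from the end of circle 0 onward.

Consider a boundary turn in circle $t\ge1$. We claim that every choice avoiding $H$ produces one of these scripted states.

- If $l<2R$, the next boundary user has label $\ell_{t-1}$. So $v_l$ must take $\ell_{t-1}$ or $\ell_t$, and both give scripted states.
- If $l=2R$, all other users have label $\ell_t$. So $v_l$ must take $\ell_t$, or $\ell_{t'-1}$ for some $t'\ge1$ with $\ell_{t'}=\ell_t$. The latter gives the state just before the last turn of circle $t'$.

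All these choices have equal potential, so they are best responses.

In circle 0, prescribe label 0 for user 1. Every other boundary user must then take label 0 to avoid $H$, since $\ell_t\ne0$ for $t\ge1$. This proves part 1.

**Cost.** At the end of each circle, the main resources cost at least $(P-1)(n-R+1)\sum wa^d$. Now let all inner users take opt. The boundary users touch only $O(1)$ resources, each of weight and load $O(1)$. The total cost is therefore at most $Pn\sum wo^d+O(1)$. By (3), part 3 holds for large $n$. $\square$

## APPENDIX D: PROOF OF LEMMA 3

The users move in the order $k+1,k,\dots,0$. User $j\le k$ chooses $\theta_j\in\mathbb Z_P$, and user $k+1$ chooses $\theta_{k+1}\in\{0,1\}$. Define, modulo $P$,
$$y_0=\theta_1-\theta_0,\qquad y_j=2\theta_{j+1}-\theta_j\quad(1\le j\le k).$$
The *allowed* values are $0,1$ for $y_0$, and $0,1,2$ for the other $y_j$.

Between users $j+1$ and $j$, add a table equal to $3^jy_j$ when $y_j$ is allowed and to $3^{k+2}$ otherwise. Take $M>3^{k+2}$. Give strategy 1 of user $k+1$ a private price $M$, and add a table with user $k$ that charges $2M$ when $\theta_{k+1}=0$. The degree is $O(P)$, and the strategies of each user are pairwise disjoint.

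In circle 0, every user uniquely chooses 0. In circle 1, user $k+1$ switches to 1, which makes $y_k=2$. It never switches again.

Suppose all $y_j$ are allowed, and let a user $j$ with $1\le j\le k$ add $s$ to $\theta_j$. This lowers $y_j$ by $s$. It raises $y_{j-1}$ by $2s$, or by $s$ if $j=1$. To keep $y_j$ allowed we may take $|s|\le2$, and since $P\ge8$, no allowed value arises by wrapping around.

Among the choices that keep both values allowed, the price strictly decreases with $s$. So the best response is unique. User $j$ advances by one if $y_j\ge1$ and $y_{j-1}=0$, and stays otherwise. User 0 uniquely sets $y_0=0$.

We claim that at the turn of user $j\in\{1,\dots,k\}$, if any of $y_j,\dots,y_k$ is positive, then $y_j$ is positive. This is trivial for $j=k$. Suppose it holds for $j$. If $y_j>0$, then $y_{j-1}>0$ after that user's turn. If $y_j=0$, then $y_j,\dots,y_k$ are all zero and remain so. In both cases the claim holds for $j-1$.

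The sum $\sum_{j\ge1}2^{j-1}y_j$ equals $2^k$ after user $k+1$ switches. It falls by one when user 1 advances, and no other later move changes it. By the claim, user 1 advances in each of circles $1,\dots,2^k$, and user 0 copies it. $\square$

## APPENDIX E: PROOF OF LEMMA 4

Color the resources greedily with $\Delta^2$ ordered colors, so that resources in a common strategy have different colors. Build a base network as follows. Each resource is an edge with its own endpoints and its given weight. Each user $i$ has a source $s_i$ and a destination $t_i$. For each strategy of $i$, add new *connector* edges of weight zero, leading from $s_i$ through its resources in color order to $t_i$. Call the resulting paths *intended*.

The base network is acyclic. Its in-degrees and out-degrees are at most $\Delta$, and a path has at most $\Delta^2$ resource edges. So at most $(\Delta+1)\Delta^{\Delta^2}$ source–destination paths meet the connectors of any one strategy. Let $N$ exceed this number.

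We give each connector a *shift* in $\mathbb Z_N$, so that intended paths have total shift zero and all other source–destination paths have nonzero total shift. Treat the strategies one at a time. Choose the shifts of the current strategy uniformly, subject to having sum zero.

Consider an unintended path for which this is the last strategy it meets in the order of treatment. The path uses a nonempty proper subset of the strategy's connectors, so its total shift is zero with probability $1/N$. There are fewer than $N$ such paths. Some choice therefore avoids zero for all of them, and we fix that choice.

Now take $N$ copies $(v,z)$ of each node, for $z\in\mathbb Z_N$. An edge from $u$ to $v$ with shift $\sigma$ becomes $N$ edges, from $(u,z)$ to $(v,z+\sigma)$. Resource edges have shift zero. Replace user $i$ by $N$ consecutive users, where copy $z$ travels from $(s_i,z)$ to $(t_i,z)$. Its available paths are exactly the lifts of the intended paths of $i$.

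We show by induction that all copies follow the original run. If all copies of a user take the same strategy, they put one unit on every copy of each of its resources. So at the turn of a copy of $i$, the copies of the other users create exactly the loads of the original game.

The remaining copies of $i$ are absent, or use the old or the new strategy. These two strategies are equal or disjoint, so the remaining copies put no load on the mover's new path. They can only raise the prices of its other paths. The new path is therefore still the unique best response.

When the copies of each user agree, the cost is $N$ times the original cost. This gives parts 2 and 3. $\square$

## APPENDIX F: PROOF OF THEOREM 2

Take the game of Lemma 2, and place the users of the clock of Lemma 3 before its users. Scale down all clock weights by a common factor, which changes no best response.

For a small $\eta\in(0,1)$, add these tables:

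- between the last clock user and user 1, a charge of $\eta$ if their labels differ modulo $P$;
- between users $i-1$ and $i$, for $2\le i\le n$, a charge of $\eta^i$ if their labels differ.

The clock's best responses are unique, so for small $\eta$ they are unchanged through circle $2^k$.

For a user $i\ge2$, the scripted label was already a best response. Compared with any other strategy, it now gains $\eta^i$ and loses at most $\eta^{i+1}$. It is therefore the unique best response. For user 1, the same comparison favors $\ell_t$ over $\ell_{t-1}$, and the other strategies remain strictly worse when $\eta$ is small.

Hence the script is followed through circle $2^k$. The script has finitely many states, so its ratio still exceeds $r$ when the clock weights and $\eta$ are small enough.

The combined game has $n+k+2$ users, and all its switches are between disjoint strategies. Its degree is bounded independently of $k$. Apply Lemma 4 with $k=\lfloor K/N\rfloor-n-2$. Add fewer than $N$ users on separate edges of tiny weight, so that there are exactly $K$ users.

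Finally, give the edges of weight zero a sufficiently small positive weight. This preserves the finitely many strict inequalities used above. Since $n$ and $N$ do not depend on $K$, the theorem follows with $\delta=1/(2N)$. $\square$

## APPENDIX G: PROOF OF THEOREM 3

1. Here $\Phi(a)=a^d$. Take the pairs $(a,o)=(b,1)$ and $(b+1,1)$, with weights that sum to 1 and give $\sum wa^d=y\in(b^d,\rho_d)$. By Appendix A, $\sum w\,g(a+1)=\lambda+\mu y>y$. The family is thus admissible with ratio $y$, and $\rho(g)\ge\rho_d$. Summing (1), which is trivial for $o=0$, over an admissible family gives the reverse inequality.

2. Let $x=(3+\sqrt5)/2$. Take the pair $(\lfloor xm\rfloor,m)$ with weight $m^{-2}$, and the pair $(1,1)$ with a weight $w>x^2/2-x$. The family is admissible for large $m$, and its ratio tends to $(x^2+w)/(1+w)$. As $w$ decreases to $x^2/2-x$, this tends to $2+\sqrt5$.

3. Fix $1<\gamma<d$. Suppose $\Phi(a)<(a/\gamma)g(a+1)$ for infinitely many $a$. For each such $a$, the single pair $(a,\lceil a/\gamma\rceil)$ is admissible, and the ratios tend to $\gamma^d$.

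   Otherwise $\Phi(a+1)\le(1+\gamma/a)\Phi(a)$ for all large $a$, so $\Phi(a)=O(a^\gamma)$. Take $(a,0)$ with weight 1 and $(0,1)$ with weight $2\Phi(a)/g(1)$. These families are admissible, and their ratios are unbounded.

   In both cases $\rho(g)\ge\gamma^d$. Let $\gamma$ tend to $d$. $\square$
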